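# A necessary and sufficient condition for α-mixing of GARCH(1,1) and stochastic recurrence samples

Claude

*Autonomous unpublished manuscript*

**Keywords:** α-mixing; frequency polygon; GARCH; perpetuity; stochastic recurrence equation

**Mathematical Subject Classification:** 60G10; 60J05; 62M10; 62G07

Density estimation for financial returns usually assumes α-mixing. This paper determines when the GARCH(1,1) model has that property. We consider a strictly stationary model with positive coefficients, whose squared innovation $\eta^2$ is nonconstant and has a finite moment of some positive order. Mixing fails if and only if multiplication by $\alpha_1\eta^2+\beta_1$ leaves suitable finite sets of positive integers almost invariant, and then $\alpha(n)=1/4$ for all $n$. Otherwise $\alpha(n)$ decays exponentially and the volatility has a density. The result follows from a criterion for scalar recursions $V_t=A_tV_{t-1}+B_t$ that contract on average, have no common fixed point, and have some finite moment of $|A_t|$, $1/|A_t|$ and $|B_t|$. For the GARCH model, discrete innovations never give mixing, while Cramér's condition on $\eta^2$ always does, even where β-mixing fails. In the mixing case, if $\eta$ has no atom at zero, the frequency polygon is $L^1$ consistent under the usual binwidth conditions.

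## 1. Introduction

The frequency polygon was analyzed by Scott [23] for independent data and by Carbon, Garel and Tran [7] for α-mixing data. Wang, Huang and Shen [24] recently obtained uniform rates under polynomial α-mixing. They chose this condition for its suitability to market returns, and they illustrated it with Dow Jones returns, to which they fitted a GARCH(1,1) model. Stationarity alone does not imply α-mixing, as Andrews [2] showed with an autoregression driven by Bernoulli noise. So it is natural to ask exactly which GARCH(1,1) samples are α-mixing.

Several sufficient conditions are available. Carrasco and Chen [8], Basrak, Davis and Mikosch [3], and Francq and Zakoïan [10] proved geometric mixing of GARCH models when the innovation law has a suitable absolutely continuous component. Stochastic recurrence equations are treated in [6], and Heinrichs [12] derives β-mixing from physical dependence under a regularity condition on densities. These approaches pass through irreducibility or β-mixing, so they cannot reach a process that is only α-mixing. To our knowledge, no necessary and sufficient condition has been published.

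A related question is whether there is a density to estimate. Alsmeyer, Iksanov and Rösler [1] proved that the stationary law of a stochastic recurrence with nonzero multiplier is of pure type, and asked for conditions that decide the type.

We use the coefficient of Rosenblatt [20].

**Definition 1.1.** *For a strictly stationary sequence $X=\{X_t\}$, put*
$$\alpha_X(n)=\sup\{|P(E\cap F)-P(E)P(F)|:\ E\in\sigma(X_t,t\le0),\ F\in\sigma(X_t,t\ge n)\}.$$
*The sequence is α-mixing if $\alpha_X(n)\to0$. The largest possible value of $\alpha_X(n)$ is $1/4$.*

Let $(A_t,B_t)$ be independent copies of a pair $(A,B)$ with law $\mu$, and consider
$$V_t=A_tV_{t-1}+B_t.\tag{1.1}$$
The GARCH(1,1) model with i.i.d. innovations $\eta_t$ is
$$X_t=\sqrt{h_t}\,\eta_t,\qquad h_t=\omega+\alpha_1X_{t-1}^2+\beta_1h_{t-1}.\tag{1.2}$$
Here $V_t=h_{t+1}$ satisfies (1.1) with $A_t=\alpha_1\eta_t^2+\beta_1$ and $B_t=\omega$.

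For a binwidth $b_n$, let $\upsilon_{n,j}$ count the points $X_1,\dots,X_n$ in $[(j-1)b_n,jb_n)$. The frequency polygon $f_n$ interpolates linearly the values $\upsilon_{n,j}/(nb_n)$ placed at the bin midpoints.

Under the assumptions of Section 2, we characterize α-mixing for (1.1) and (1.2) in terms of the law of the coefficients alone. We also show that mixing, whenever it holds, is exponentially fast and forces $V_t$ to have a density.

Some of the ideas come from outside time series. The information bound in Lemma 4.2 is a form of Ledrappier's inequality [14]. The link between amenability and almost invariant sets is classical; see Schmidt [22]. Lemma 4.3 has a commutative ancestor in the work of Host, Méla and Parreau [13] on translations that preserve the class of a singular measure. Bourgain [4] and Lindenstrauss and Varjú [15] derived absolute continuity from spectral gaps at high frequencies, for maps close to isometries. No such closeness is needed here.

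Section 2 states the results and Section 3 gives examples. Section 4 contains the lemmas, and Section 5 the proofs of the main results.

Throughout, $C$ and $c$ are positive constants that may change from line to line. The total variation norm is $\|\cdot\|$; on densities it is the $L^1$ norm. For $a\ne0$, $D_a\sigma$ is the image of a measure $\sigma$ under $\xi\mapsto a\xi$. A variable $Y$ satisfies *Cramér's condition* if $\limsup_{|\xi|\to\infty}|Ee^{i\xi Y}|<1$.

## 2. Assumptions and main results

### 2.1. Assumptions

The first two assumptions concern (1.1), and the third concerns (1.2).

(A1) $E(|A|^s+|A|^{-s}+|B|^s)<\infty$ for some $s>0$, and $\chi:=-E\log|A|>0$.

(A2) $P(Ax+B=x)<1$ for every $x\in\mathbb R$.

(A3) $\omega,\alpha_1,\beta_1>0$; the variable $\eta^2$ is nonconstant and has a finite moment of some positive order; and $E\log(\alpha_1\eta^2+\beta_1)<0$.

**Remark 2.1.** We decrease $s$ so that $s\le1$ and $\varrho:=E|A|^s<1$. Under (A1), equation (1.1) has a unique stationary solution. Its marginal law $\nu$ is the law of $\sum_{k\ge1}A_1\cdots A_{k-1}B_k$ and has a finite moment of order $s$; see [6]. By (A2), $\nu$ is nondegenerate.

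The last condition in (A3) is Nelson's criterion for strict stationarity [17], so integrated GARCH is included. Assumption (A3) implies (A1) and (A2) for $V_t=h_{t+1}$. Below, $V$ and $X$ denote the stationary solutions.

### 2.2. Main results

Put $g_t(x)=A_tx+B_t$. The maps $g_1g_2$ and $g_2g_1$ differ by the constant
$$\Delta=B_1(1-A_2)-B_2(1-A_1).$$

**Definition 2.2.** *The law $\mu$ is resonant if there are probability measures $\sigma_j$ on $\{|\xi|\ge1\}$ such that*
$$E\|D_A\sigma_j-\sigma_j\|\to0\qquad\text{and}\qquad E\int|e^{i\xi\Delta}-1|\,\sigma_j(d\xi)\to0.\tag{2.1}$$

**Theorem 2.3.** *Under (A1) and (A2), the following statements hold.*

(1) *If $\mu$ is resonant, then $\alpha_V(n)=1/4$ for every $n\ge1$.*

(2) *If $\mu$ is not resonant, then $\alpha_V(n)\le Ce^{-cn}$, and $\nu$ has a density that belongs to $L^r$ for some $r>1$.*

*In particular, if $V$ is α-mixing, then $V_0$ has a density.*

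For GARCH(1,1) the criterion becomes arithmetic, and it applies to the observed returns.

**Theorem 2.4.** *Assume (A3) and put $A=\alpha_1\eta^2+\beta_1$. The sequence $X$ fails to be α-mixing if and only if, for every $\varepsilon>0$, there is a finite nonempty set $K$ of positive integers with*
$$\frac1{\#K}\sum_{k\in K}P\big(\operatorname{dist}(Ak,K)\ge\varepsilon\big)<\varepsilon.\tag{2.2}$$
*In that case $\alpha_X(n)=1/4$ for every $n\ge1$. Otherwise $\alpha_X(n)\le Ce^{-cn}$ and $h_0$ has a density.*

**Corollary 2.5.** (1) *Assume (A1) and (A2). If $\mu$ is discrete, then $\alpha_V\equiv1/4$. If $\Delta$ satisfies Cramér's condition, then $\alpha_V(n)\le Ce^{-cn}$ and $\nu$ has a density.*

(2) *Assume (A3). If $\eta$ is discrete, then $\alpha_X\equiv1/4$. If $\eta^2$ satisfies Cramér's condition, then $\alpha_X(n)\le Ce^{-cn}$.*

**Corollary 2.6.** *Assume (A3), $P(\eta=0)=0$, and that $X$ is α-mixing. Then $X_0$ has a density $f$, and*
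$$\int\operatorname{Var}f_n(x)\,dx\le\frac C{nb_n}.$$
*If $b_n\to0$ and $nb_n\to\infty$, then $E\int|f_n-f|\to0$.*

**Remark 2.7.** Under (A3), the hypothesis $\alpha(n)=O(n^{-\lambda})$ of [24] holds either for every $\lambda>0$ or for none. We do not claim that the smoothness and joint density assumptions of [24] are automatic. The constants in our rates come from a compactness argument and are not explicit. GARCH models of higher order are not treated.

## 3. Examples

**Example 3.1 (the Dow Jones fit).** The model fitted in [24] has $\alpha_1\approx0.121$ and $\beta_1\approx0.862$. By Jensen's inequality, (A3) holds whenever $\eta^2$ is nonconstant with mean one. With Gaussian innovations, the returns are exponentially mixing, as was known. Suppose instead that the innovations are drawn from the standardized residuals, as in the residual bootstrap. Then the stationary process has $\alpha_X\equiv1/4$, however many residuals there are.

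**Example 3.2 (continuous innovations without mixing).** Fix $M>0$ with $\alpha_1M+\beta_1<1$, and give the laws of $\eta^2$ on $[0,M]$ the weak topology. For fixed $K$ and $\varepsilon$, inequality (2.2) defines an open set. By Corollary 2.5, the laws satisfying the criterion of Theorem 2.4 therefore form a dense $G_\delta$ set. The atomless laws also form a dense $G_\delta$ set. By Baire's theorem, some atomless laws give $\alpha_X\equiv1/4$.

**Example 3.3 (α-mixing without β-mixing).** There are $c>0$ and $N_0$ with the following property. For each $N\ge N_0$, some variable $U_N$ with $N$ values in $[0,1]$ satisfies
$$|Ee^{i\xi U_N}|\le3/4\qquad\text{for }8\le|\xi|\le8e^{cN}.$$
To see this, take the empirical law of $N$ independent uniform points and apply Hoeffding's inequality on a grid of frequencies with mesh $1/8$.

Take the $U_N$ independent. Put $\ell_{N_0}=1$, $\ell_{N+1}=e^{-cN}\ell_N$ and $Y=\sum_N\ell_NU_N$. Then $|Ee^{i\xi Y}|\le3/4$ for all $|\xi|\ge8$. Let $\eta$ be symmetric with $\eta^2=(1+Y)/E(1+Y)$, and let $\alpha_1+\beta_1<1$. By Corollaries 2.5 and 2.6, $X$ is exponentially α-mixing and $X_n$ has a density.

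The support of $Y$ is covered by $N!$ intervals of length $C\ell_{N+1}$, and $(N!)^n\ell_{N+1}\to0$ as $N\to\infty$ for each $n$. Given $\{X_t,t\le0\}$, the variable $X_n^2$ is a polynomial in $\eta_1^2,\dots,\eta_n^2$, so it lies in a Lebesgue null set. Hence all β-mixing coefficients of $X$ equal one.

## 4. Lemmas

Assumptions (A1) and (A2) hold throughout this section. Write
$$\mathbf g=(g_1,\dots,g_m),\qquad W_m=g_m\cdots g_1,\qquad \Pi_m=A_1\cdots A_m.$$
For an affine map $g$, let $gq$ be the image of a measure or density $q$. Put $\mathcal Pq=E(g_1q)$.

Fix increasing finite Borel partitions of the set of invertible affine maps, such that the cell containing any given map shrinks to that map. Let $[\mathbf g]_k$ be the list of cells of $g_1,\dots,g_m$ in the $k$th partition. To *resample* $g_t$ at level $k$ means to draw a conditionally independent $g_t'$ from $\mu$ conditioned on the cell of $g_t$. Put $W_m'=g_m'\cdots g_1'$.

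A nonnegative quantity depending on $j$ and $k$ is *negligible* if its $\lim_k\limsup_j$ is zero. A sequence of probability densities $q_j$ is *tame* if $E\|W_mq_j-W_m'q_j\|$ is negligible for every $m$.

We write $I$ for mutual information, $H$ for differential entropy and $\mathrm{KL}$ for relative entropy. The following facts are standard [9, 18]. Mutual information is lower semicontinuous under weak convergence, and $I([\mathbf g]_k;Y)\uparrow I(\mathbf g;Y)$. If $I(\mathbf g;Y)<\infty$, the chain rule and Pinsker's inequality give
$$E\|\mathcal L(Y\mid\mathbf g)-\mathcal L(Y\mid[\mathbf g]_k)\|\le\sqrt{2\{I(\mathbf g;Y)-I([\mathbf g]_k;Y)\}}.\tag{4.1}$$
Comparison with the density $\frac12(1+|x|)^{-2}$ gives
$$H(Z)\le\log2+\tfrac2s\log(1+E|Z|^s).\tag{4.2}$$
Finally, $H(W_mZ\mid\mathbf g)=H(Z\mid\mathbf g)+E\log|\Pi_m|$. Thus, for any joint law of $(\mathbf g,Z)$ with $H(Z)$, $I(\mathbf g;Z)$, $E|\log|\Pi_m||$ and $E|W_mZ|^s$ finite,
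$$I(\mathbf g;W_mZ)=H(W_mZ)-H(Z)+I(\mathbf g;Z)-E\log|\Pi_m|.\tag{4.3}$$

**Lemma 4.1.** *Let $r>0$, and let probability measures $\sigma_j$ on $\{|\xi|\ge r\}$ satisfy $E\|D_A\sigma_j-\sigma_j\|\to0$. Then $\sigma_j([-R,R])\to0$ for every $R$. In Definition 2.2, the threshold $1$ may be replaced by any $r>0$, and the $\sigma_j$ may be taken absolutely continuous.*

*Proof.* Choose $n$ with $P(|\Pi_n|<r/R)>0$. On this event, $\sigma_j([-R,R])\le\|D_{\Pi_n}\sigma_j-\sigma_j\|$. The mean of the right side is at most $nE\|D_A\sigma_j-\sigma_j\|$, which proves the first claim. The threshold can then be changed by conditioning. For absolute continuity, multiply $\xi$ by an independent uniform variable on $[1,1+\delta_j]$, with $\delta_j$ small enough. □

**Lemma 4.2.** *We have $I(\mathbf g;V_m)\le m\chi$, with equality if $\nu$ has a density.*

*Proof.* Run the recursion $Z_t=g_t(Z_{t-1})$ from an independent uniform variable on $[0,1]$. The entropies $H(Z_t)$ are finite, and they are bounded above by (4.2). By (4.3),
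$$I((g_{t+1},\dots,g_{t+m});Z_{t+m})=H(Z_{t+m})-H(Z_t)+m\chi.$$
The lower limit of the right side is at most $m\chi$. The joint law on the left converges weakly to that of $(\mathbf g,V_m)$, so the inequality follows.

If $\nu$ has a density $p$, then $I(\mathbf g;V_m)$ is the mean of the integrable variable
$$\log p(V_0)-\log p(V_m)-\log|\Pi_m|.$$
An integrable difference of two identically distributed variables has mean zero, as one sees by truncating both. This gives equality. □

The next lemma is the central step.

**Lemma 4.3.** *If $\mu$ is not resonant, then every tight tame sequence of probability densities is relatively compact in $L^1$.*

*Proof.* Suppose that $q_j$ is tight and tame and has no convergent subsequence. We show that $\mu$ is resonant.

*Step 1: frequency measures.* Pass to a subsequence along which $\sqrt{q_j}$ converges weakly in $L^2$ to some $\phi$. The norms $\|\sqrt{q_j}-\phi\|_2$ stay away from zero. Let $\phi_j$ be the normalized difference.

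For $g(x)=ax+b$, put $U_g\phi=|a|^{-1/2}\phi\circ g^{-1}$. This is a strongly continuous unitary representation, and $U_g\sqrt q=\sqrt{gq}$. Since $\|\sqrt q-\sqrt{q'}\|_2^2\le\|q-q'\|$, tameness shows that
$$E\|U_{W_m}\phi_j-U_{W_m'}\phi_j\|_2\quad\text{is negligible}.\tag{4.4}$$
The same holds if only some factors are resampled: compare both products with a fresh full resampling.

Let $\theta_j$ be the probability measure with density $|\hat\phi_j|^2$, where the Fourier transform is unitary. The $\phi_j$ tend weakly to zero and have uniformly small $L^2$ tails. Therefore
$$\theta_j([-R,R])\to0\quad\text{for every }R.\tag{4.5}$$
The corresponding measure for $U_g\phi_j$ is $D_{1/a}\theta_j$. So (4.4) shows that
$$E\|D_{1/A}\theta_j-D_{1/A'}\theta_j\|\quad\text{is negligible}.\tag{4.6}$$
Put $T\theta=E(D_{1/A}\theta)$.

*Step 2: commutators.* Suppose that affine maps satisfy $w_1=w_2+d$ and $w_1'=w_2'+d'$ for constants $d,d'$. Let $a$ be the slope of $w_2$. Compare the translates of $U_{w_2}\phi_j$ by $d$ and by $d'$. Plancherel's theorem and the triangle inequality give
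$$\int|e^{i\xi(d-d')/a}-1|\,\theta_j(d\xi)\le\|U_{w_1}\phi_j-U_{w_1'}\phi_j\|_2+\|U_{w_2}\phi_j-U_{w_2'}\phi_j\|_2.$$
Let $W$ be a product of $m$ independent maps with law $\mu$, independent of $g_0,g_1,g_2$. We apply the inequality in two ways.

- Take $w_1=g_0g_1g_2W$ and $w_2=g_0g_2g_1W$, and resample $g_0$. Then $d-d'=A_0\kappa\Delta$, where $\kappa=1-A_0'/A_0$.
- Take $w_1=g_1g_2W$ and $w_2=g_2g_1W$, and resample $g_1,g_2$. Then $d-d'=\Delta-\Delta'$.

Let $\Gamma$ be either $\kappa\Delta$ or $\Delta-\Delta'$. By (4.4), for every $m\ge0$,
$$E\int|e^{i\xi\Gamma/(A_1A_2)}-1|\,T^m\theta_j(d\xi)\quad\text{is negligible}.$$

Fix $\varepsilon>0$. Suppose that probability measures $\sigma_j$ satisfy
$$\sigma_j\le C\sum_{m\le m_0}T^m\theta_j,\qquad\limsup_jE\|D_A\sigma_j-\sigma_j\|\le3\varepsilon,\tag{4.7}$$
with $C$ and $m_0$ independent of $j$. We may then replace $T^m\theta_j$ by $\sigma_j$ above. Removing the factor $A_1A_2$ costs at most $2E\|D_{A_1A_2}\sigma_j-\sigma_j\|$. Hence, for a sufficiently large fixed level $k$ and all large $j$,
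$$E\int|e^{i\xi\Gamma}-1|\,\sigma_j(d\xi)\le14\varepsilon.\tag{4.8}$$
Such $\sigma_j$ also inherit (4.5). Fix an integer $M\ge2/\varepsilon$.

*Step 3: $A$ is not discrete.* Let $a_*>0$ be the mass of the atomless part of the law of $A$. Choose a level at which the upper limit in $j$ of (4.6) is at most $\varepsilon$. Let $G_1,\dots,G_N$ be its cells of positive probability, and put
$$T_l\theta=E(D_{1/A_1}\theta\mid g_1\in G_l),\qquad\sigma_j=\prod_{l=1}^N\Big(\frac1M\sum_{r=0}^{M-1}T_l^r\Big)\theta_j.$$
The $T_l$ are contractions that commute with each other and with dilations. On $\{g_1\in G_l\}$, therefore,
$$\|D_{A_1}\sigma_j-\sigma_j\|=\|D_{1/A_1}\sigma_j-\sigma_j\|\le\|D_{1/A_1}\theta_j-T_l\theta_j\|+2/M.$$
Also $T_l\theta\le T\theta/\mu(G_l)$ for positive $\theta$. Thus (4.7) holds.

Use (4.8) with $\Gamma=\kappa\Delta$. At every level $k$ we have $P(\kappa\ne0)\ge a_*$, so $P(|\kappa|\ge c_k)\ge a_*/2$ for some $c_k>0$. Since $\kappa$ is independent of $\Delta$, there are numbers $\kappa_j$ with $|\kappa_j|\ge c_k$ and
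$$E\int|e^{i\xi\kappa_j\Delta}-1|\,\sigma_j(d\xi)\le28\varepsilon/a_*.$$
For large $j$, condition $D_{\kappa_j}\sigma_j$ on $\{|\xi|\ge1\}$, a set whose mass tends to one. Both quantities in (2.1) are then at most a fixed multiple of $\varepsilon$. So $\mu$ is resonant.

*Step 4: $A$ is discrete.* Choose atoms $a_1,\dots,a_N$ of total mass at least $1-\varepsilon$. Let $\zeta=\prod_la_l^{-r_l}$, where the $r_l$ are uniform on $\{0,\dots,M-1\}$ and independent of each other and of everything else. Then
$$E\|D_A\mathcal L(\zeta)-\mathcal L(\zeta)\|\le3\varepsilon.\tag{4.9}$$
Hence $\sigma_j=E(D_\zeta\theta_j)$ satisfies (4.7).

Use (4.8) with $\Gamma=\Delta-\Delta'$. By (4.5), there are $\xi_j$ with $|\xi_j|\to\infty$ and
$$E|e^{i\xi_j\zeta\Delta}-e^{i\xi_j\zeta\Delta'}|\le28\varepsilon.$$
So $e^{i\xi_j\zeta\Delta}$ is within $28\varepsilon$ in $L^1$ of its conditional mean given $\zeta$ and the cells of $g_1,g_2$. These conditional means form a bounded sequence in a finite-dimensional space, which has a convergent subsequence. Consequently there are arbitrarily large differences $\xi=\xi_j-\xi_{j'}$ with
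$$E|e^{i\xi\zeta\Delta}-1|\le57\varepsilon.$$
Together with (4.9), the laws of $\xi\zeta$ show that $\mu$ is resonant. □

**Lemma 4.4.** *If $\mu$ is not resonant, then $\nu$ has a density $p$.*

*Proof.* Let $q_j=\nu*N(0,j^{-2})$. For every $j$,
$$\|W_mq_j-W_m'q_j\|\le\|W_m\nu-W_m'\nu\|+\|N(0,\Pi_m^2)-N(0,\Pi_m'^2)\|.$$
As $k\to\infty$, the mean of the first term tends to zero by Lemma 4.2 and (4.1). The mean of the second does too, because the cells shrink. Thus $q_j$ is tame. It converges weakly to $\nu$, so Lemma 4.3 gives the claim. □

**Lemma 4.5.** *If $\mu$ is not resonant, there are $\delta>0$ and $n_0$ with the following property. Let $n\ge n_0$, and let $\lambda\in L^1$ satisfy $\int\lambda=0$, $\|\lambda\|\le2$ and $\int|x|^s|\lambda|\le e^{\delta n}$. Then*
$$\|\mathcal P^n\lambda\|\le2e^{-\delta n}+2\int(|\lambda|-e^{\delta n})_+.\tag{4.10}$$

*Proof.* Truncate $\lambda^+$ and $\lambda^-$ at $e^{\delta n}$, and scale down the one with larger mass so that the masses agree. This changes $\lambda$ by at most the last term of (4.10). We may therefore assume $|\lambda|\le e^{\delta n}$.

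If the assertion fails, there are counterexamples with $\delta=\delta_j\to0$ and $n=n_j\to\infty$. We suppress $j$ and write $\lambda_t=\mathcal P^t\lambda$. Then $\int\lambda_n^\pm>e^{-\delta n}$.

*Step 1: two conditioned chains.* The construction is the uncoupled part of a maximal coupling [11]. Since $\lambda_t^+\le\mathcal P\lambda_{t-1}^+$, the function $r_t=\lambda_t^+/\mathcal P\lambda_{t-1}^+$ takes values in $[0,1]$, with $0/0=0$. Put $Z_t=g_t(Z_{t-1})$, and define a law for $(Z_0,g_1,\dots,g_n)$ by
$$dQ^+=\frac{\lambda_0^+(z_0)}{\int\lambda_n^+}\prod_{t=1}^nr_t(Z_t)\,dz_0\,d\mu^{\otimes n}.$$
Induction on $t$ shows that its total mass is one. Define $Q^-$ in the same way. Under $Q^\pm$, the density $q_t^\pm$ of $Z_t$ vanishes outside $\{\pm\lambda_t>0\}$. Hence
$$\|q_t^+-q_t^-\|=2\qquad(0\le t\le n).\tag{4.11}$$

Fix a sign and drop it. Let $P$ be the law of the ordinary recursion started from the normalized $\lambda_0^\pm$. Then $Q\le e^{\delta n}P$. In particular,
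$$q_0\le e^{2\delta n},\qquad E_Q|Z_t|^s\le Ce^{3\delta n},\qquad E_Q|A_t|^{\pm s}\le Ce^{\delta n}.\tag{4.12}$$

For fixed $m$, put $\mathbf g_t=(g_{t+1},\dots,g_{t+m})$ and
$$d_{t,m}=\mathrm{KL}\big(\mathcal L_Q(Z_t,\mathbf g_t)\,\|\,q_t\otimes\mu^{\otimes m}\big),\qquad I_{t,m}=I_Q(\mathbf g_t;Z_{t+m}).$$
Below, sums and averages over $t$ run over $0\le t\le n-m$. The chain rule and convexity give
$$\sum_td_{t,m}\le m\,\mathrm{KL}(Q\|P)\le m\delta n.\tag{4.13}$$

*Step 2: most $q_t$ are weakly close to $\nu$.* For $R\ge1$, put $u(x)=R+|x|^s$ and $\bar u(x)=Eu(Ax+B)$. Then
$$\log\frac{u(x)}{\bar u(x)}\ge1-\frac{\bar u(x)}{u(x)}\ge\frac{1-\varrho}2\mathbf 1\{|x|^s\ge R\}-\frac CR.$$
The product $\prod_{t<n}u(Z_{t+1})/\bar u(Z_t)$ has $P$-mean one. By Jensen's inequality, its logarithm has $Q$-mean at most $\delta n$. Also $u\ge1$ and $E_Q\log u(Z_0)=o(n)$. It follows that
$$\limsup_j\frac1n\sum_tQ(|Z_t|^s\ge R)\le C/R.$$

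By (4.13) and Pinsker's inequality, the average of $\|q_{t+m}-\mathcal P^mq_t\|$ tends to zero. As $m\to\infty$, the law of $W_mx$ converges weakly to $\nu$, uniformly for $|x|^s\le R$. Let $j$, then $m$, then $R$ tend to infinity. We conclude that the average bounded Lipschitz distance from $q_t$ to $\nu$ tends to zero.

*Step 3: most $I_{t,m}$ are close to $m\chi$.* Write $H_t$ for the entropy of $q_t$. By (4.2), (4.3) and (4.12),
$$H_0\ge-2\delta n,\qquad H_t\le C(1+\delta n),\qquad H_{t+1}\ge H_t-C(1+\delta n).$$
So these entropies are finite, and $\sum_t(H_{t+m}-H_t)\le o(n)$ by telescoping. Since $I_Q(\mathbf g_t;Z_t)\le d_{t,m}$, identity (4.3) gives
$$I_{t,m}\le H_{t+m}-H_t+d_{t,m}-E_Q\log|A_{t+1}\cdots A_{t+m}|.$$
For any set $J$ of indices and $0<r\le s$, Jensen's inequality gives
$$-E_Q\sum_{t\in J}\log|A_t|\le r^{-1}\big(\delta n+\#J\log E|A|^{-r}\big).$$
Moreover, $r^{-1}\log E|A|^{-r}\to\chi$ as $r\downarrow0$. Hence the average of $I_{t,m}$ has upper limit at most $m\chi$.

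Conversely, take any sequence of times along which $d_{t,m}\to0$ and $q_t\to\nu$ weakly. The law of $(\mathbf g_t,Z_{t+m})$ then tends weakly to that of $(\mathbf g,V_m)$. Lower semicontinuity and Lemmas 4.2 and 4.4 give $\liminf I_{t,m}\ge m\chi$.

Since $I_{t,m}\ge0$, these two bounds imply that $I_{t,m}\to m\chi$ in probability for a uniformly chosen $t$.

*Step 4: contradiction.* By a diagonal argument, choose $t=t_j$ with $n_j-t_j\to\infty$ such that, for both signs and every $m$,
$$d_{t,m}\to0,\qquad q_t\to\nu\text{ weakly},\qquad I_{t,m}\to m\chi.$$
The law of $([\mathbf g_t]_k,Z_{t+m})$ also converges weakly. Therefore
$$\limsup_j\{I_{t,m}-I_Q([\mathbf g_t]_k;Z_{t+m})\}\le m\chi-I([\mathbf g]_k;V_m),$$
and the right side tends to zero with $k$.

Because $d_{t,m}\to0$, the law of $(\mathbf g_t,Z_{t+m})$ is within $o(1)$ in total variation of $\mu^{\otimes m}(d\mathbf g)\,(W_mq_t)(dz)$. By (4.1), $W_mq_t$ is therefore at negligible mean distance from a measure that depends only on $[\mathbf g]_k$. The same is true of $W_m'q_t$, with the same measure.

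So both sequences $q_{t_j}^\pm$ are tame. By Lemma 4.3, both converge to $p$ in $L^1$. This contradicts (4.11). □

The last two lemmas are used for necessity.

**Lemma 4.6.** *Suppose that $V$ is α-mixing. Let $\Phi_j$ be measurable maps into the unit ball of a separable $L^1$ space. If $E\|\Phi_j(V_n)-\Phi_j(V_0)\|_1\to0$ for each fixed $n$, then $E\|\Phi_j(V_0)-E\Phi_j(V_0)\|_1\to0$.*

*Proof.* By taking real and imaginary parts and approximating, we may assume that $\Phi_j$ is real and countably valued. For $u\in L^1$, let $Z(u)$ be the value of an independent Gaussian white noise on the region between the graph of $u$ and zero. Then
$$E\cos(Z(u)-Z(v))=e^{-\|u-v\|_1/2}.$$
Let $\tilde V$ be an independent copy of $V_0$. Conditionally on the noise, expand the cosine and use the bound $|\operatorname{Cov}|\le4\alpha_V(n)$ for variables bounded by one. This gives
$$Ee^{-\|\Phi_j(V_0)-\Phi_j(\tilde V)\|_1/2}\ge Ee^{-\|\Phi_j(V_0)-\Phi_j(V_n)\|_1/2}-8\alpha_V(n).$$
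Let $j\to\infty$ and then $n\to\infty$. We obtain $E\|\Phi_j(V_0)-\Phi_j(\tilde V)\|_1\to0$, and Jensen's inequality finishes the proof. □

**Lemma 4.7.** *Let $\tau_b=\min\{t\ge0:|\Pi_t|<e^{-b}\}$. The overshoots $-\log|\Pi_{\tau_b}|-b$, $b\ge0$, form a tight family. Moreover,*
$$\rho:=\sup_{|\xi|\ge1}|Ee^{i\xi V_0}|<1.$$

*Proof.* Lorden's inequality [16] states that, for a random walk with steps $Y$ of positive mean, the mean overshoot of any level $b\ge0$ is at most $E(Y_+^2)/EY$. Apply it with $Y=-\log|A|$.

For a finite stopping time $\tau$, the series in Remark 2.1 equals
$$R_\tau+\Pi_\tau\tilde V,\tag{4.14}$$
where $R_\tau$ is its partial sum and $\tilde V\sim\nu$ is independent of $(R_\tau,\Pi_\tau)$. So the characteristic function $\psi$ of $\nu$ satisfies $|\psi(\xi)|\le E|\psi(\xi\Pi_\tau)|$.

Since $\nu$ is nondegenerate, there is $\xi_0\in(0,1)$ such that $|\psi|<1$ on $0<|\xi|\le\xi_0$. For $|\xi|\ge1$, stop when $|\xi\Pi_\tau|$ first falls below $\xi_0$. With probability at least $1/2$, uniformly in $\xi$, this value lies in a fixed interval $[c\xi_0,\xi_0]$. The claim follows. □

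## 5. Proofs of main results

### 5.1. Proof of Theorem 2.3(2)

Lemma 4.4 gives the density $p$. Let $q_0$ be uniform on $[0,1]$, and put $q_n=\mathcal P^nq_0$. The density $W_nq_0$ is bounded by $1/|\Pi_n|$. By convexity,
$$\int(q_n-M)_+\le P(|\Pi_n|^{-1}>M)\le C^nM^{-s}.\tag{5.1}$$
Apply Lemma 4.5 to $\lambda=q_1-q_0$. This gives $\|q_{n+1}-q_n\|\le Ce^{-cn}$, and hence $\|q_n-p\|\le Ce^{-cn}$.

Combine this with (5.1), taking $n$ to be a small multiple of $\log M$. We obtain
$$\int(p-M)_+\le CM^{-c}\qquad(M\ge1).\tag{5.2}$$
In particular, $p\in L^r$ for some $r>1$.

For Borel sets $E$ and $F$, put $\lambda=(\mathbf 1_E-\nu(E))p$, so that $|\lambda|\le p$. Lemma 4.5 and (5.2) give
$$|P(V_0\in E,V_n\in F)-\nu(E)\nu(F)|\le\|\mathcal P^n\lambda\|\le Ce^{-cn},$$
uniformly in $E$ and $F$. By the Markov property, the supremum of the left side is $\alpha_V(n)$. □

### 5.2. Proof of Theorem 2.3(1)

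A strictly stationary, ergodic and aperiodic Markov chain with $\alpha(n)<1/4$ for some $n$ is α-mixing. This is [5, Theorem 3.4(1)], which goes back to [21]. Our chain is a factor of an i.i.d. sequence, so it is ergodic and aperiodic. It therefore suffices to assume that $\mu$ is resonant and $V$ is α-mixing, and to reach a contradiction.

*Step 1: normalization.* By Fubini's theorem, the second limit in (2.1) holds along a subsequence with $(A_2,B_2)$ fixed at some value $(a,b)$, where $a\ne1$. Put $x_0=b/(1-a)$. Then $\Delta=(1-a)(g_1(x_0)-x_0)$, and $g_1(x_0)-x_0$ is the intercept in the recursion for $V-x_0$.

Replace $V$ by $V-x_0$ and rescale the frequencies by $1-a$. By Lemma 4.1, we obtain absolutely continuous $\sigma_j$ on $\{|\xi|\ge1\}$ with
$$E\|D_A\sigma_j-\sigma_j\|\to0,\qquad E\int|e^{i\xi B}-1|\,\sigma_j(d\xi)\to0.$$

Work in $L^2$ of the multiplicative group $\mathbb R\setminus\{0\}$, with Haar measure $d\xi/|\xi|$. Let $u_j$ be the square root of the Haar density of $\sigma_j$, and put $v_x(\xi)=e^{i\xi x}u_j(\xi)$. For every $x$,
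$$\|v_{Ax+B}-v_x(A\,\cdot)\|_2=\|e^{i\xi B}u_j-u_j(A\,\cdot)\|_2=:e_j(A,B),$$
and $Ee_j\to0$. Choose $L=L_j\to\infty$ with $L\,Ee_j\to0$.

*Step 2: two almost invariant statistics.* For $y\in\mathbb R$, let $F_x(y,\gamma)$ be the Plancherel transform, at the multiplicative character $\gamma$, of
$$\xi\mapsto L^{-1/2}\,\mathbf 1\{y\le\log|\xi|<y+L\}\,v_x(\xi).$$
This transform is an isometry into $L^2(dy\,d\gamma)$, so $\|F_x\|_2=1$. Put $S_tF(y,\gamma)=F(y+t,\gamma)$. Comparing the two windows gives
$$\|S_tF_x-F_x\|_2^2\le2|t|/L.\tag{5.3}$$
The transform of $v_x(a\,\cdot)$ is $\gamma(a)S_{\log|a|}F_x$. Iterating the last identity of Step 1, we get
$$E\big\|F_{V_n}-\gamma(\Pi_n)S_{\log|\Pi_n|}F_{V_0}\big\|_2\le nEe_j.\tag{5.4}$$

Define two maps into the unit ball of $L^1(dy\,d\gamma)$:
$$\Phi(x)=|F_x|^2,\qquad\Psi(x)=(S_{2L}F_x)\,\overline{F_x}.$$
The unimodular factor $\gamma(\Pi_n)$ cancels in both. By (5.3) and (5.4), both satisfy the hypothesis of Lemma 4.6. Hence
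$$E\|\Phi(V_0)-E\Phi(V_0)\|_1\to0,\qquad E\|\Psi(V_0)-E\Psi(V_0)\|_1\to0.\tag{5.5}$$

Now take $n=\lfloor2L/\chi\rfloor$, so that $\log|\Pi_n|=-2L+o_P(L)$. By (5.3) and (5.4), $|F_{V_n}|-|S_{-2L}F_{V_0}|$ tends to zero in $L^2$, in probability. By stationarity and the first limit in (5.5), so does $|F_{V_n}|-|F_{V_0}|$.

Therefore $\|\,|S_{2L}F_{V_0}|-|F_{V_0}|\,\|_2\to0$ in probability, and so $\|\Psi(V_0)\|_1\to1$ in probability. The second limit in (5.5) gives
$$\|E\Psi(V_0)\|_1\to1.\tag{5.6}$$

*Step 3: cancellation.* The number $w(y)=\|F_x(y,\cdot)\|_2$ does not depend on $x$, and $\int w^2=1$. Fix $y$. Represent a variable $Y\sim\nu$ by (4.14), with $\tau=\tau_{y+3L/2}$.

On the window at $y$ we have $|\xi\Pi_\tau|\le e^{-L/2}$. Thus
$$E\|F_Y(y,\cdot)-F_{R_\tau}(y,\cdot)\|_2\le w(y)\,E\min(2,e^{-L/2}|\tilde V|)=o(1)\,w(y).$$

On the window at $y+2L$, the relevant frequencies satisfy $|\xi|\ge\max(1,e^{y+2L})$. All of them have $|\xi\Pi_\tau|\ge1$ with probability $1-o(1)$, uniformly in $y$. This is immediate if $\tau=0$, and otherwise follows from Lemma 4.7. On that event, averaging over $\tilde V$ multiplies each frequency by a number of modulus at most $\rho$. Hence
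$$E\big\|E[F_Y(y+2L,\cdot)\mid R_\tau,\Pi_\tau]\big\|_2\le(\rho+o(1))\,w(y+2L).$$

In $\Psi(Y)(y,\cdot)$, replace $F_Y(y,\cdot)$ by $F_{R_\tau}(y,\cdot)$ and condition on $(R_\tau,\Pi_\tau)$. The Cauchy–Schwarz inequality then yields
$$\|E\Psi(V_0)\|_1\le(\rho+o(1))\int w(y)w(y+2L)\,dy\le\rho+o(1).$$
Since $\rho<1$, this contradicts (5.6). □

### 5.3. Proof of Theorem 2.4

Here $\Delta=\omega(A_1-A_2)$. We first identify resonance with the arithmetic condition, and then pass from $V$ to $X$.

*The arithmetic condition implies resonance.* Let $K$ satisfy (2.2), and let $\varepsilon\to0$. Let $\sigma$ be the law of $\xi=k+\zeta$, where $k$ is uniform on $K$ and $\zeta$ is independent and log-uniform on $[\varepsilon^{1/2},\varepsilon^{1/4}]$. For fixed $a>0$,
$$\sup_{|r|\le\varepsilon}\|\mathcal L(a\zeta+r)-\mathcal L(\zeta)\|\to0.$$
If $a>2\varepsilon$, two distinct points $ak$ cannot lie within $\varepsilon$ of the same integer. Hence $\|D_a\sigma-\sigma\|$ is at most $o(1)$ plus twice the fraction of $k\in K$ with $\operatorname{dist}(ak,K)\ge\varepsilon$.

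It follows that $E\|D_A\sigma-\sigma\|\to0$. Also $\operatorname{dist}(A\xi,\mathbb Z)\to0$ in probability. So $D_{2\pi/\omega}\sigma$ satisfies (2.1), and $\mu$ is resonant by Lemma 4.1.

*Resonance implies the arithmetic condition.* Since $P(\Delta\ne0)>0$, the second limit in (2.1) holds along a subsequence with $\Delta$ fixed at some value $d\ne0$. Map $\xi$ to $|d\xi|/(2\pi)$, and condition on a set of mass tending to one. We obtain measures $\sigma_j$, supported within $\delta_j\to0$ of the positive integers, with $E\|D_A\sigma_j-\sigma_j\|\to0$.

Let $w_k$ be the mass of $\sigma_j$ near $k$, and fix $\varepsilon<1/2$. Suppose that $(1+a)\delta_j<\varepsilon$. The piece near $k$, dilated by $a$, can meet the piece near $l$ only if $|ak-l|<\varepsilon$. Therefore
$$\sum_{k,l:\,|ak-l|<\varepsilon}\min(w_k,w_l)\ge1-\tfrac12\|D_a\sigma_j-\sigma_j\|.$$
For $t>0$, the set $K_t=\{k:w_k>t\}$ is finite. Each $k$ has at most one partner $l$ in the sum. So, for large $j$,
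$$\int_0^\infty E\,\#\{k\in K_t:\operatorname{dist}(Ak,K_t)<\varepsilon\}\,dt>1-\varepsilon=(1-\varepsilon)\int_0^\infty\#K_t\,dt.$$
Some $K_t$ therefore satisfies (2.2).

*The nonresonant case.* The past $\{X_t,t\le0\}$ is a function of $\{\eta_t,t\le0\}$, which influences later values only through $V_0$. The future $\{X_t,t\ge n\}$ is a function of $V_{n-1}$ and $\{\eta_t,t\ge n\}$. Hence $\alpha_X(n)\le\alpha_V(n-1)$ for $n\ge2$, and Theorem 2.3(2) applies.

*The resonant case.* Assumption (A3) forces $\beta_1<1$, so
$$h_1=\sum_{k\ge0}\beta_1^k(\omega+\alpha_1X_{-k}^2)$$
is determined by the past of $X$. We show that $h_0$ is determined by $\{X_t,t\ge0\}$.

Let $(\tilde h_t,\tilde\eta_t)_{t\ge0}$ be a conditionally independent copy of $(h_t,\eta_t)_{t\ge0}$ given $\{X_t,t\ge0\}$. Put $D=\tilde h_0-h_0$. By (1.2),
$$\tilde h_t-h_t=\beta_1^tD,\qquad\eta_t^2-\tilde\eta_t^2=\beta_1^tD\,\eta_t^2/\tilde h_t.\tag{5.7}$$
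Resonance and Lemma 4.1 provide $\xi_j\to\infty$ with $|Ee^{i\xi_j\eta^2}|\to1$. Since $\eta_t$ and $\tilde\eta_t$ have the same law,
$$\sup_tE\big|e^{i\xi_j(\eta_t^2-\tilde\eta_t^2)}-1\big|\to0.\tag{5.8}$$

Suppose that $P(D\ne0)>0$. A fixed event is asymptotically independent of the i.i.d. variables $\eta_t$. The $\tilde h_t$ have a common law and are at least $\omega$. So there are $M$ and $M'$ such that the events
$$E_t=\{|D|\in[M^{-1},M],\ \eta_t^2\in[M^{-1},M],\ \tilde h_t\le M'\}$$
satisfy $\liminf_tP(E_t)>0$.

Choose $t_j\to\infty$ with $\xi_j\beta_1^{t_j}M^2/\omega\in(\beta_1,1]$. By (5.7), $\xi_j|\eta_{t_j}^2-\tilde\eta_{t_j}^2|$ lies in a fixed interval $[c,1]$ on $E_{t_j}$. This contradicts (5.8), so $D=0$ almost surely.

By stationarity, $h_n$ is determined by $\{X_t,t\ge n\}$. Thus $\alpha_X(n)\ge\alpha_V(n-1)=1/4$ for $n\ge2$. Monotonicity covers $n=1$. □

### 5.4. Proofs of the corollaries

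*Corollary 2.5.* Suppose that $\mu$ is discrete, and take $\zeta$ as in (4.9). The variable $\zeta\Delta$ is discrete. By Dirichlet's simultaneous approximation theorem, there are arbitrarily large $\xi$ with $E|e^{i\xi\zeta\Delta}-1|<\varepsilon$. The laws of $\xi\zeta$ show that $\mu$ is resonant.

If $\mu$ is resonant, (2.1) and Lemma 4.1 give $|\xi_j|\to\infty$ with $Ee^{i\xi_j\Delta}\to1$. So Cramér's condition for $\Delta$ excludes resonance. For GARCH, $Ee^{i\xi\Delta}=|Ee^{i\xi\omega\alpha_1\eta^2}|^2$. The assertions now follow from Theorem 2.3 and Section 5.3. □

*Corollary 2.6.* By Theorem 2.4, $h_0$ has a density. It is independent of $\eta_0$, which is almost surely nonzero, so $X_0$ has a density.

Following Rio [19], attach an independent random sign to each bin and sum the signs of the bins visited by the sample. Apply the covariance inequality to this sum for fixed signs, and then average over the signs. This gives
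$$\sum_j\operatorname{Var}\upsilon_{n,j}\le n\Big(1+8\sum_{k\ge1}\alpha_X(k)\Big)\le Cn.$$
By convexity,
$$\int\operatorname{Var}f_n\le\frac1{n^2b_n}\sum_j\operatorname{Var}\upsilon_{n,j}\le\frac C{nb_n}.$$

The linear maps $f\mapsto Ef_n$ are $L^1$ contractions. If $b_n\to0$, they converge to the identity on continuous compactly supported functions, and hence on $L^1$. If also $nb_n\to\infty$, then $E\int_{-R}^R|f_n-f|\to0$ for each $R$. Since $f_n$ is a probability density,
$$\int|f_n-f|=2\int(f-f_n)_+\le2\int_{-R}^R|f_n-f|+2\int_{|x|>R}f.$$
Take expectations, and let $n\to\infty$ and then $R\to\infty$. □

## References

[1] Alsmeyer, G., Iksanov, A., & Rösler, U. (2009). On distributional properties of perpetuities. *Journal of Theoretical Probability* 22: 666–682.

[2] Andrews, D.W.K. (1984). Non-strong mixing autoregressive processes. *Journal of Applied Probability* 21: 930–934.

[3] Basrak, B., Davis, R.A., & Mikosch, T. (2002). Regular variation of GARCH processes. *Stochastic Processes and their Applications* 99: 95–115.

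[4] Bourgain, J. (2012). Finitely supported measures on $SL_2(\mathbb R)$ which are absolutely continuous at infinity. In *Geometric Aspects of Functional Analysis*, Lecture Notes in Mathematics 2050. Springer, pp. 133–141.

[5] Bradley, R.C. (2005). Basic properties of strong mixing conditions. A survey and some open questions. *Probability Surveys* 2: 107–144.

[6] Buraczewski, D., Damek, E., & Mikosch, T. (2016). *Stochastic Models with Power-Law Tails: The Equation X = AX + B*. Springer.

[7] Carbon, M., Garel, B., & Tran, L.T. (1997). Frequency polygons for weakly dependent processes. *Statistics and Probability Letters* 33: 1–13.

[8] Carrasco, M., & Chen, X. (2002). Mixing and moment properties of various GARCH and stochastic volatility models. *Econometric Theory* 18: 17–39.

[9] Dupuis, P., & Ellis, R.S. (1997). *A Weak Convergence Approach to the Theory of Large Deviations*. Wiley.

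[10] Francq, C., & Zakoïan, J.-M. (2006). Mixing properties of a general class of GARCH(1,1) models without moment assumptions on the observed process. *Econometric Theory* 22: 815–834.

[11] Griffeath, D. (1975). A maximal coupling for Markov chains. *Zeitschrift für Wahrscheinlichkeitstheorie und verwandte Gebiete* 31: 95–106.

[12] Heinrichs, F. (2026). A note on physical dependence and mixing conditions for triangular arrays. arXiv:2602.04250.

[13] Host, B., Méla, J.-F., & Parreau, F. (1991). Non singular transformations and spectral analysis of measures. *Bulletin de la Société Mathématique de France* 119: 33–90.

[14] Ledrappier, F. (1983). Une relation entre entropie, dimension et exposant pour certaines marches aléatoires. *Comptes Rendus de l'Académie des Sciences, Série I* 296: 369–372.

[15] Lindenstrauss, E., & Varjú, P.P. (2016). Random walks in the group of Euclidean isometries and self-similar measures. *Duke Mathematical Journal* 165: 1061–1127.

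[16] Lorden, G. (1970). On excess over the boundary. *Annals of Mathematical Statistics* 41: 520–527.

[17] Nelson, D.B. (1990). Stationarity and persistence in the GARCH(1,1) model. *Econometric Theory* 6: 318–334.

[18] Pinsker, M.S. (1964). *Information and Information Stability of Random Variables and Processes*. Holden-Day.

[19] Rio, E. (2017). *Asymptotic Theory of Weakly Dependent Random Processes*. Springer.

[20] Rosenblatt, M. (1956). A central limit theorem and a strong mixing condition. *Proceedings of the National Academy of Sciences of the United States of America* 42: 43–47.

[21] Rosenblatt, M. (1972). Uniform ergodicity and strong mixing. *Zeitschrift für Wahrscheinlichkeitstheorie und verwandte Gebiete* 24: 79–84.

[22] Schmidt, K. (1981). Amenability, Kazhdan's property T, strong ergodicity and invariant means for ergodic group-actions. *Ergodic Theory and Dynamical Systems* 1: 223–236.

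[23] Scott, D.W. (1985). Frequency polygons: theory and application. *Journal of the American Statistical Association* 80: 348–354.

[24] Wang, Y., Huang, H., & Shen, A. (2026). Asymptotic behavior of frequency polygon estimation of density function for dependent samples. *Probability in the Engineering and Informational Sciences* 40(4): 598–617.
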